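# How Many Oracle Decisions Can Be Certified?

Claude

*Autonomous unpublished manuscript*

### Abstract

A confidence set for the selection made by an empirical Bayes oracle leaves some units unclassified. This paper determines how many must be left, including the leading constant, when the density of effects has $B$ bounded derivatives in the standard error. At every regular effect distribution $G$, the answer is

$$\kappa(G)\,n\left(\frac{\log n}{(4B+2)\,n}\right)^{B/(2B+1)},$$

where $\kappa(G)$ is given by an explicit convex program. The lower bound holds even for procedures designed for the true $G$ and for one decision problem. A single convex confidence set for $G$, valid in finite samples, attains it at all regular $G$ and for all thresholds, quotas and smooth payoffs. The bound corresponds to a critical value that is half the usual sup-$t$ value, and the confidence set achieves this by reflecting residuals through their hypothesized means. Bias-aware sup-$t$ intervals are too long by a factor approaching two as $B$ grows. Ranking units by comparing intervals causes a separate loss of a factor of two.

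## 1 Introduction

Policymakers who choose neighborhoods, schools or firms on the basis of noisy estimates often try to imitate an oracle who knows the distribution $G$ of the underlying effects. Because $G$ is unknown, so are the oracle's choices. Petrou-Zeniou (2026) proposes to report this uncertainty by dividing units into three groups: those the oracle surely selects, those it surely rejects, and those left unresolved. That paper obtains the groups from a step-down confidence band for conditional means and proves that the band is asymptotically valid.

Consider its application to the Seattle housing program of Bergman et al. (2024). The step-down band certifies 80 inclusions and 399 exclusions. This is many more than the $F$-localization of Ignatiadis and Wager (2022), but nearly half of the tracts remain unresolved. Is that ambiguity a property of the data or of the method? Could a procedure do better by targeting the decision directly, or by using the shape restrictions of the model, as Petrou-Zeniou suggests? Answering these questions requires an efficiency bound.

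This paper derives the bound and attains it. Theorem 3.1 gives the smallest asymptotic number of unresolved units that a valid procedure can achieve at a given $G$. Theorems 4.1 and 4.2 show that one confidence set for $G$ has finite-sample coverage and achieves this number at every regular $G$. The set does not depend on the payoff, the threshold or the quota. To first order, therefore, nothing is gained by tailoring inference to the decision.

Two observations drive the results. First, although the conditional mean depends on infinitely many moments of the effects, each moment can be smoothed across standard errors at its own bandwidth, and the resulting errors are summable. Deconvolution then has no effect on the rate. Second, simultaneous coverage over $N$ ranges of standard errors does not require the critical value $\sqrt{2\log N}$. A band that is too narrow fails only if many true values lie near its edge. When they do, noise pushes some of their estimates far outward, and this is visible in the data. Using this information cuts the critical value to $\frac12\sqrt{2\log N}$, and no further cut is possible.

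My analysis builds on the exact theory of sup-norm estimation (Korostelev 1993, Donoho 1994) and on multiscale inference (Dümbgen and Spokoiny 2001, Dümbgen 2003), where the constants correspond to $\sqrt{2\log N}$. Low (1997), Genovese and Wasserman (2008) and Cai, Low and Ma (2014) show that honest procedures cannot improve their rate at smooth functions. Armstrong and Kolesár (2018) show that for one functional over a centrosymmetric class, even the constant improves little. Minimizing size at a favored point goes back to Pratt (1961), and my reflected set is a sup-norm relative of the limaçon of Brown, Casella and Hwang (1995). The lower bound uses the sparse mixtures of Ingster (1997) and Donoho and Jin (2004). I am not aware of an earlier appearance of the factor one half as an efficiency bound for simultaneous inference.

Other recent work on compound decisions has different targets. Chen et al. (2025) estimate the welfare of feasible selection rules, while Kim and Sen (2026) and Xie (2026) construct intervals for the effects themselves.

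Section 2 sets out the problem. Section 3 explains the factor one half and states the bound. Section 4 constructs the confidence set. Section 5 evaluates existing methods, and Section 6 concludes. Proofs are in the appendix.

## 2 Setup, Notation, and Decision Probl#ems

I observe $Z_i=(\hat\theta_i,\sigma_i)$ for $i=1,\dots,n$, where

$$\hat\theta_i\mid\theta_i,\sigma_i\overset{ind}{\sim}\mathcal N(\theta_i,\sigma_i^2),\qquad(\theta_i,\sigma_i)\overset{iid}{\sim}G.$$

Let $\Theta=[-1,1]$ and $\mathcal S=[\underline s,\bar s]$ with $0<\underline s<\bar s$. Fix an integer $B\ge1$ and positive constants $a,A,M$. The class $\mathcal G$ consists of the distributions on $\Theta\times\mathcal S$ whose density satisfies

$$a\le g(\theta,s)\le A,\qquad|\partial_s^Bg(\theta,s)|\le M.\tag{2.1}$$

The second condition means that $\partial_s^{B-1}g$ is $M$-Lipschitz in $s$. No smoothness in $\theta$ is imposed. The class is convex, and for $B\ge10$ it satisfies the smoothness assumption of Petrou-Zeniou (2026). The density of $Z_i$ is $f_G(t,s)=\int\varphi_s(t-\theta)g(\theta,s)\,d\theta$, where $\varphi_s$ is the $\mathcal N(0,s^2)$ density.

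A *payoff* is a function $b$ that is strictly increasing on $\Theta$ and extends to an entire function with $|b(z)|\le Ce^{C|z|^2}$. Examples include $b(\theta)=\theta$, increasing polynomials and exponential utility. Write $\mu_G(t,s)=E_G(b(\theta_i)\mid Z_i=(t,s))$. This function increases in $t$ from $b(-1)$ to $b(1)$, with derivative $\operatorname{Cov}_G(b(\theta),\theta\mid t,s)/s^2>0$.

**Example 2.1 (Threshold).** Given a cost $c\in(b(-1),b(1))$, the oracle selects unit $i$ if $\mu_G(Z_i)\ge c$. Auditing firms at a fixed cost is a problem of this kind.

**Example 2.2 (Quota).** Given $q\in(0,1)$, the oracle selects the $\lfloor qn\rfloor$ units with the largest $\mu_G(Z_i)$, breaking ties by index. The Seattle problem has $q=1/3$. Here $c$ denotes the solution of $P_G(\mu_G(Z_i)\ge c)=q$ at the true $G$.

### Measuring Informativeness

Let $\delta_i^G=1$ if the oracle selects $i$, and $\delta_i^G=0$ otherwise. A procedure, possibly randomized, reports disjoint sets $\widehat{\rm In}$ and $\widehat{\rm Ex}$. For a fixed $\alpha\in(0,1)$, it is *valid* if

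$$\liminf_{n\to\infty}\inf_{G\in\mathcal G}P_G\left(\widehat{\rm In}\subseteq\{i:\delta_i^G=1\}\subseteq\widehat{\rm Ex}^{\,c}\right)\ge1-\alpha .$$

The number of unresolved units is $U_n=n-|\widehat{\rm In}|-|\widehat{\rm Ex}|$.

Validity is required over all of $\mathcal G$. I evaluate $U_n$ at *regular* distributions. These are the $G$ for which the inequalities (2.1) are strict and $\partial_s^kg$ is continuous on $\Theta\times\mathcal S$ for $0\le k\le B+1$. Throughout,

$$\rho=\frac B{2B+1},\qquad\lambda_n^2=\frac{\log n}{4B+2},\qquad h=\left(\frac{\lambda_n^2}n\right)^{1/(2B+1)},\qquad r_n=h^B.$$

Notice that $\lambda_n\sim\frac12\sqrt{2\log(1/h)}$.

## 3 The Price of Simultaneity

The main idea is easiest to see with normal means.

**Proposition 3.1.** *Let $X\sim\mathcal N(\vartheta,I_N)$. For every $\vartheta\in\mathbb R^N$, the intervals*

$$\tfrac12X_k\pm\tfrac12\left(\|X\|_\infty+2/\sqrt\alpha\right),\qquad k=1,\dots,N,$$

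*cover all the $\vartheta_k$ with probability at least $1-\alpha$.*

*Proof.* The reflection $2\vartheta-X$ has the same law as $X$. By the Gaussian Poincaré inequality, the sup-norm of each has variance at most one. Hence $\|2\vartheta-X\|_\infty-\|X\|_\infty$ has mean zero and variance at most four. Apply Chebyshev's inequality. ∎

At $\vartheta=0$, these intervals are asymptotically half as long as the sup-$t$ intervals. In my setting, $X$ will be a vector of local residuals from a pilot estimate, and every regular $G$ will play the role of $\vartheta=0$.

A heuristic calculation suggests that one half is the limit. Suppose $N^{1/4}$ randomly chosen means equal $\lambda$ and the rest are zero. If $\lambda$ is somewhat below $\frac12\sqrt{2\log N}$, this configuration cannot be distinguished from $\vartheta=0$. Yet about $N^{1/4}e^{-\lambda^2/2}\to\infty$ of the nonzero means produce observations near zero. A typical interval must therefore reach $\lambda$. Appendix D proves the corresponding statement for the oracle's decision.

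### The Efficiency Bound

Fix a regular $G$ and a decision problem. Let $t_s$ solve $\mu_G(t_s,s)=c$, and define

$$\ell_s(\theta)=\frac{(b(\theta)-c)\,\varphi_s(t_s-\theta)}{f_G(t_s,s)},\qquad\nu(s)=\frac{f_G(t_s,s)}{\partial_t\mu_G(t_s,s)} .$$

The function $\ell_s$ is the derivative of $\mu_G(t_s,s)$ with respect to $g(\cdot,s)$. The weight $\nu(s)$ is the density of $(\mu_G(Z_i),\sigma_i)$ at $(c,s)$.

Let $\mathcal W_s$ be the set of bounded, compactly supported functions $w$ on $\Theta\times\mathbb R$, with $B$ weak derivatives in the second argument, such that

$$\|\partial_s^Bg(\cdot,s)+\partial_u^Bw\|_\infty<M,\qquad\|w\|_s^2:=\iint\frac{\left(\int\varphi_s(t-\theta)w(\theta,u)\,d\theta\right)^2}{f_G(t,s)}\,dt\,du<1 .$$

These are the rescaled local perturbations of $g$ that respect (2.1) and carry less than one unit of information. Define

$$\omega^\pm(s)=\sup_{w\in\mathcal W_s}\pm\int\ell_s(\theta)w(\theta,0)\,d\theta,\qquad\kappa(G)=\int_{\mathcal S}\left(\omega^+(s)+\omega^-(s)\right)\nu(s)\,ds .$$

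**Theorem 3.1.** *Let $G$ be regular, and consider a threshold or quota problem with any payoff. Then $0<\kappa(G)<\infty$, and every valid procedure satisfies, for every $\varepsilon>0$,*

$$\limsup_{n\to\infty}P_G\big(U_n\le(\kappa(G)-\varepsilon)\,nr_n\big)\le\alpha .$$

The probability $\alpha$ cannot be reduced, since a valid procedure may guess every decision with probability $\alpha$. The theorem covers procedures built for one particular $G$, and procedures that use any shape restriction implied by the model.

## 4 Methods

### 4.1 A Reflected Confidence Set

The confidence set combines two kinds of constraints. Coarse constraints on all local moments deliver the rate. Sharp constraints on local histograms, calibrated by reflection, deliver the constant.

Let $g_j(s)=\int\theta^jg(\theta,s)\,d\theta$, and let $H_j(t,s)=s^j\mathrm{He}_j(t/s)$, where $\mathrm{He}_j$ is the probabilists' Hermite polynomial. As in Wu and Yang (2020), I use the identities

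$$E(H_j\mid\theta,\sigma)=\theta^j,\qquad E(H_j^2\mid\theta,\sigma)=\sum_{k=0}^j\binom jk^2k!\,\sigma^{2k}\theta^{2(j-k)}\le V_j:=j!\,(1+\bar s^2)^j .$$

**Algorithm 4.1 (Reflected Confidence Set).** Let $n\ge20$ and $J=\lceil\log\log n\rceil$.

**Moments.** Take each $0\le j<n$ and each dyadic subinterval $I$ of $\mathcal S$ with $|I|\ge|\mathcal S|/n$. Put $v_{j,I}=2A|I|V_j$ and $L_n=\log(8n^3/\alpha)$. Let $\hat m_{j,I}$ be the sample mean of $H_j(Z_i)\mathbb 1\{\sigma_i\in I\}$ after clipping each term at $\pm(nv_{j,I}/L_n)^{1/2}$. Require of a candidate $G'$, with moments $g'_j$, that

$$\left|\hat m_{j,I}-\int_Ig'_j\right|\le2\,(v_{j,I}L_n/n)^{1/2}.\tag{4.1}$$

**Pilot.** Repeat the preceding step on the first $n_0=\lceil n/\log n\rceil$ units. Choose, measurably, a $\tilde G\in\mathcal G$ that meets those constraints and has $|\partial_s^{B+1}\tilde g|\le\log n$. If there is none, use a fixed element of $\mathcal G$.

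**Residuals.** Divide $\mathcal S$ into $K_n=\lceil J|\mathcal S|/h\rceil$ equal *columns*, and divide $[-J,J]$ into rows of height $1/J$. For each resulting cell $Q$, let $\tilde p_Q=P_{\tilde G}(Q)$, and let $N_Q$ be its count among the remaining $m=n-n_0$ units. For each column $k$, form the vectors

$$z_k=\left(\frac{N_Q-m\tilde p_Q}{\sqrt{m\tilde p_Q}}\right)_Q,\qquad d_k(G')=\left(\frac{mP_{G'}(Q)-m\tilde p_Q}{\sqrt{m\tilde p_Q}}\right)_Q,$$

where $Q$ ranges over the cells at most $J^2$ columns away from $k$.

**Reflection.** Put $v=A/a$, $\beta=2\max_Q(m\tilde p_Q)^{-1/2}$, $p=K_n(3J)^{6J^4}$, and

$$\tau=4(\beta+\beta^{1/3})\log p+v\beta^{1/3}+4\sqrt{v/\alpha}.\tag{4.2}$$

Require that

$$\max_k\|2d_k(G')-z_k\|_2\le\frac{\max_k\|z_k\|_2+\tau}{1-1/J}.\tag{4.3}$$

**Output.** Let $\widehat{\mathcal G}$ be the set of $G'\in\mathcal G$ satisfying (4.1) and (4.3), or $\{\tilde G\}$ if this set is empty. Include the units selected under every $G'\in\widehat{\mathcal G}$, and exclude those selected under none.

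The constraints (4.1) are linear in $G'$, and (4.3) is a family of second-order cone constraints. In the threshold problem, classifying a unit therefore takes two convex programs.

### 4.2 Validity and Efficiency

**Theorem 4.1.** *For every $n\ge20$ and every $G\in\mathcal G$, $P_G(G\in\widehat{\mathcal G})\ge1-\alpha$.*

Coverage thus holds simultaneously for all conditional means and all oracle decisions.

**Theorem 4.2.** *For every regular $G$, every payoff, and every threshold or quota, Algorithm 4.1 satisfies*

$$P_G\big(U_n\le(\kappa(G)+\varepsilon)\,nr_n\big)\to1\qquad\text{for every }\varepsilon>0 .$$

The proofs are in Appendices B and C. The main difficulty in Theorem 4.2 is that members of $\widehat{\mathcal G}$ can differ from $G$ by large, rapid oscillations in $\theta$ that extend over all of $\mathcal S$. The lower bound uses only small, localized perturbations. Lemma C.1 shows that the former cannot move the decision further than the latter.

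**Remark 4.1.** Regularity is used to obtain the sharp constant. At every $G\in\mathcal G$, the proof of Lemma A.1, together with (A.1) and (A.3), shows that the implied band for $\mu_G$ has width $O(r_n)$ on compact sets. This is the sup-norm rate for a regression on $\sigma_i$ alone, with no penalty for the fact that $\theta_i$ is latent.

## 5 Application: Existing Methods Revisited

The bound lets me evaluate three ingredients of existing practice. The first is the DKW $F$-localization used by Petrou-Zeniou (2026). It keeps every $G'\in\mathcal G$ whose distribution function for $Z_i$ is within $(\log(2(n+1)/\alpha)/2n)^{1/2}$ of the empirical one. The second is the bias-aware sup-$t$ interval for the linear functionals that define that paper's null hypotheses. On the decision boundary, in units of $\mu_G$, these are $L_s(G')=\int\ell_s(\theta)g'(\theta,s)\,d\theta$. The third is the conversion of a band into ranks.

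**Proposition 5.1.** *Let $G$ be regular.*

*(i) In the threshold problem, the DKW $F$-localization has $U_n\ge c_0\,n(\log n/n)^{B/(2B+2)}$ with probability tending to one, for some $c_0>0$.*

*(ii) Let $\hat L_s$ estimate $L_s$, with worst-case absolute bias $\mathrm{bias}_s$ over $\mathcal G$ and with standard deviation $o(r_n)$ uniformly over $\mathcal S$ and $\mathcal G$. Let $R_s$ be nonrandom, with $\liminf_nP_G(|\hat L_s-E_G\hat L_s|\le R_s\text{ for all }s)>0$. Then*

$$\liminf_{n\to\infty}\frac1{r_n}\int2(\mathrm{bias}_s+R_s)\,\nu(s)\,ds\ge4^\rho\kappa(G).$$

*By comparison, the intervals for $L_s$ implied by $\widehat{\mathcal G}$ have $\nu$-weighted length at most $(\kappa(G)+o_P(1))r_n$.*

*(iii) In the quota problem, let intervals $[\underline\mu_i,\bar\mu_i]$ cover all the $\mu_{G'}(Z_i)$ with probability at least $1-\alpha-o(1)$, uniformly over $G'\in\mathcal G$. Include $i$ if $\underline\mu_i$ exceeds at least $n-\lfloor qn\rfloor$ upper endpoints, and exclude $i$ if $\bar\mu_i$ is below at least $\lfloor qn\rfloor$ lower endpoints. Then Theorem 3.1 holds for this procedure with $2\kappa(G)$ in place of $\kappa(G)$.*

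In part (ii), $4^\rho$ exceeds $1.93$ when $B\ge10$. The variance condition holds for sample means whenever the critical value diverges and the intervals have length $O(r_n)$. The result already allows $R_s$ to be calibrated over true null hypotheses only, which is the ideal that a step-down procedure approximates.

Part (iii) applies even to an efficient band. Comparing endpoints allows all conditional means to move in the same direction at once, which the data rule out. Projecting $\widehat{\mathcal G}$ onto the selection avoids this loss.

## 6 Conclusion

The number of oracle decisions that must remain uncertified is asymptotically $\kappa(G)nr_n$, and one confidence set attains this number across decision problems. The results assume integer $B$ and smooth payoffs, so they do not cover decisions based on posterior tail probabilities. The efficiency statements are asymptotic and the slack in (4.3) is conservative. I do not claim that Algorithm 4.1 resolves more tracts at the Seattle sample size.

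## Appendix A Moment and Counting Lemmas

Constants $C$ do not depend on $n$ or $j$. Several statements below concern arbitrary sequences of samples and distributions. They therefore hold uniformly, and they apply to data-dependent choices.

I use two elementary facts. First, $|\varphi_s(t-z)|\le Ce^{C|z|^2}$ for complex $z$, uniformly over $\mathbb R\times\mathcal S$. Let $\Psi_j$ be the $j$th Taylor coefficient in $\theta$ of $\varphi_s(t-\theta)$, $b(\theta)\varphi_s(t-\theta)$ or $\ell_s(\theta)$. Cauchy's estimate on the circle of radius $\sqrt j$ gives $|\Psi_j|\le C^{j+1}/\sqrt{j!}$. Hence

$$\sum_j\sup_{t,s}|\Psi_j|\,V_j^{\varrho}<\infty\qquad\text{for every }\varrho<1/2.\tag{A.1}$$

Second, if an interval is divided into at least $B$ pieces $I$ of length $l$, then any function $d$ on it satisfies

$$\|d\|_\infty+l\|\partial d\|_\infty\le C_B\left(\max_I\frac1l\left|\int_Id\right|+l^B\|\partial^Bd\|_\infty\right).\tag{A.2}$$

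To see this, subtract a Taylor polynomial on $B$ consecutive pieces. A polynomial of degree below $B$ whose integrals over these pieces vanish has $B$ roots, and so is zero. Equivalence of norms then gives (A.2).

Call a sequence $G_n\in\mathcal G$ *close* to $G$ if the functions $\Delta_{n,j}=(g_{n,j}-g_j)/r_n$ satisfy $\|\Delta_{n,j}\|_\infty\le CV_j^\rho$, and $\int_I\Delta_{n,j}\to0$ for each fixed $j$ and dyadic $I$. By (A.2) with $l\asymp h$, a close sequence also has $\|\partial\Delta_{n,j}\|_\infty\le CV_j^\rho/h$.

**Lemma A.1.** *The true $G$ satisfies all the constraints (4.1) with probability at least $1-\alpha/2n$. If $G$ and $G_n$ both satisfy them, then $G_n$ is close to $G$.*

*Proof.* The first claim follows the argument of Catoni (2012). If $[y]$ denotes $y$ clipped to $[-1,1]$, then $e^{[y]}\le1+y+y^2$. The variable $Y=H_j(Z_i)\mathbb 1\{\sigma_i\in I\}$ has mean $\int_Ig_j$ and second moment at most $v_{j,I}$. With $T$ the clipping level,

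$$Ee^{\pm[Y/T]}\le\exp(\pm EY/T+v_{j,I}/T^2).$$

By Markov's inequality, each constraint fails with probability at most $2e^{-L_n}$. There are at most $2n^2$ constraints.

If both distributions satisfy (4.1), then $|\int_I(g_{n,j}-g_j)|\le C(|I|V_j\log n/n)^{1/2}$. For fixed $j$ and $I$, this is $o(r_n)$. Applying (A.2) with a dyadic $l\asymp(V_j\log n/n)^{1/(2B+1)}$ gives $\|g_{n,j}-g_j\|_\infty\le CV_j^\rho r_n$. If $j\ge n$, or if this $l$ is too large for (A.2), then $V_j^\rho r_n$ is bounded away from zero and the trivial bound $2A$ suffices. ∎

Now let $G$ be regular, and define

$$x_i=\frac{\mu_G(Z_i)-c}{r_n},\qquad\xi_{G'}(s)=\frac1{r_n}\int\ell_s(\theta)(g'-g)(\theta,s)\,d\theta .$$

Call a sequence of functions on $\mathcal S$ *tame* if it is uniformly bounded and its largest oscillation within a column tends to zero.

**Lemma A.2.** *There are events $E_n$ with $P_G(E_n)\to1$ such that the following hold along any sequence of samples in $E_n$.*

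*(a) For every tame $\xi_n$,*

$$\#\{i:x_i+\xi_n(\sigma_i)\ge0\}=nP_G(\mu_G\ge c)+nr_n\left(\int\xi_n\nu+o(1)\right).$$

*For fixed $K$, each column contains $O(nr_nh/J)$ units with $|x_i|\le K$.*

*(b) If $G_n$ is close to $G$, then $\xi_{G_n}$ is tame and, uniformly over $|x_i|\le K$,*

$$(\mu_{G_n}(Z_i)-c)/r_n=x_i+\xi_{G_n}(\sigma_i)+o(1).$$

*For every $\varepsilon>0$ and large $n$, $\delta_i^{G_n}=1$ whenever $x_i+\xi_{G_n}(\sigma_i)\ge\varepsilon$, and $\delta_i^{G_n}=0$ whenever $x_i+\xi_{G_n}(\sigma_i)\le-\varepsilon$.*

*Proof.* (a) Group the units with $|x_i|\le J$ by column and by intervals of length $1/J$ for $x_i$. A group in column $I$ has probability $(1+o(1))r_nJ^{-1}\int_I\nu$, uniformly, so its expected size is $n^{\rho+o(1)}$. By Bernstein's inequality, with probability tending to one, all group sizes are within a factor $1+o(1)$ of their means and $\#\{i:x_i\ge0\}$ is within $\sqrt n\log n=o(nr_n)$ of its mean. Call this event $E_n$, and sum over groups.

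(b) Write $\ell_{s,j}$ for the Taylor coefficients of $\ell_s$, so that $\xi_{G_n}(s)=\sum_j\ell_{s,j}\Delta_{n,j}(s)$. By (A.1) the series converges uniformly in $n$ and $s$. Each term is tame and tends weakly to zero. Thus $\xi_{G_n}$ is tame and $\int\xi_{G_n}\nu\to0$. Next,

$$\mu_{G_n}(t,s)-\mu_G(t,s)=\frac{\int(b(\theta)-\mu_G(t,s))\varphi_s(t-\theta)(g_n-g)(\theta,s)\,d\theta}{f_{G_n}(t,s)}.\tag{A.3}$$

Expanding in moments and using (A.1) gives $f_{G_n}\to f_G$ uniformly, and gives the stated expansion for $|t-t_s|=O(r_n)$. Units farther from the boundary are handled by the monotonicity of $\mu_{G_n}$ in $t$. This settles the threshold problem.

In the quota problem, (a) now shows that the number of units with $\mu_{G_n}(Z_i)\ge c+\eta r_n$ is $qn-nr_n(\eta\int\nu+o(1))$, for each real $\eta$. The sample cutoff under $G_n$ is therefore $c+o(r_n)$. ∎

**Lemma A.3.** *The functions $\omega^\pm$ are positive, bounded and lower semicontinuous.*

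*Proof.* For positivity, take a small multiple of $\pm\ell_s(\theta)$ times a smooth bump in $u$. For $w\in\mathcal W_s$, let $y_j(u)=\int\theta^jw(\theta,u)\,d\theta$. The Hermite identities and Cauchy–Schwarz give $\int y_j^2\le2AV_j$. Then (A.2) with $l=V_j^{1/(2B+1)}$ gives $|y_j(0)|\le CV_j^\rho$, and (A.1) gives boundedness.

For fixed $w$, the objective and both constraints are continuous in $s$. For $\|w\|_s$, this uses dominated convergence and the bound $|\int\varphi_s(t-\theta)w\,d\theta|\le\|w\|_\infty f_G/a$. Since the constraints are strict, lower semicontinuity follows. ∎

## Appendix B Validity

The next lemma extends Proposition 3.1 to sums that need not be symmetric. It uses the smooth maximum, as in Chernozhukov, Chetverikov and Kato (2013).

**Lemma B.1.** *Let $X_1,\dots,X_m$ be independent centered vectors with at most $p$ coordinates, with $|X_{ik}|\le\beta$ and $EX_{ik}^2\le v/m$. Let $S=\sum_iX_i$, and define $\tau$ by (4.2). For every fixed vector $d$,*

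$$P\left(\max_k(d_k-S_k)>\max_k(d_k+S_k)+\tau\right)\le\alpha/2 .$$

*Proof.* Put $\gamma=1/(4\beta+4\beta^{1/3})$ and $\Phi(x)=\gamma^{-1}\log\sum_ke^{\gamma x_k}$. Then $0\le\Phi(x)-\max_kx_k\le\gamma^{-1}\log p$. The gradient $\pi(x)$ of $\Phi$ is a probability vector, and $\pi_k(x+y)\le2\pi_k(x)$ when $\|y\|_\infty\le\beta$.

The third derivative of $\Phi$ in such a direction $y$ is $\gamma^2$ times the third central moment of $y$ under $\pi$. The remainder in the second-order expansion of $\Phi(x+y)$ is therefore at most $\frac23\beta\gamma^2\sum_k\pi_k(x)y_k^2$ in absolute value. Replace the $X_i$ by $-X_i$ one at a time. Their first two moments agree, so

$$|E\Phi(d+S)-E\Phi(d-S)|\le\tfrac43\beta\gamma^2v\le v\beta^{1/3}.$$

Also, $(\Phi(x+y)-\Phi(x))^2\le2\sum_k\pi_k(x)y_k^2$. The Efron–Stein inequality gives $\operatorname{Var}\Phi(d\pm S)\le2v$, so the difference of the two has variance at most $8v$. Apply Chebyshev's inequality. ∎

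**Proof of Theorem 4.1.** Condition on the pilot sample. Write $z_k=d_k(G)+S_k$, so that $2d_k(G)-z_k=d_k(G)-S_k$. Each vector has at most $6J^4$ coordinates. Its unit sphere thus has a $1/J$-net of size at most $(3J)^{6J^4}$, and the maximum of $\langle e,x\rangle$ over this net lies between $(1-1/J)\|x\|_2$ and $\|x\|_2$.

Since $P_G(Q)\le v\tilde p_Q$, the variables $\langle e,S_k\rangle$ satisfy the conditions of Lemma B.1. Hence $G$ violates (4.3) with probability at most $\alpha/2$. Combine this with Lemma A.1. ∎

## Appendix C Efficiency

### Localization

Fix $s$ and put $D(\theta)=\partial_s^Bg(\theta,s)$. For a polynomial $P=\sum_jP_j\theta^j$, define

$$HP=\sum_jP_jH_j(\cdot,s),\qquad|P|^2=\int(HP)^2f_G(t,s)\,dt .$$

For a sequence $y=(y_j)$, let $y[P]=\sum_jP_jy_j$ and $\|y\|=\sup_P|y[P]|/|P|$. This is the $\ell^2$ norm of the values of $y$ on an orthonormal basis of polynomials. Polynomials are dense in $L^2(f_G(\cdot,s))$. Hence, if $y(u)$ is the moment sequence of a bounded function $w(\cdot,u)$, then $\int\|y(u)\|^2du=\|w\|_s^2$.

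**Lemma C.1.** *Suppose functions $y_j$ on $\mathbb R$ and $\phi$ on $\Theta\times\mathbb R$ satisfy*

$$|y_j|\le CV_j^\rho,\qquad\partial^By_j=\int\theta^j\phi(\theta,\cdot)\,d\theta,\qquad|D+\phi|\le M,\qquad\int\|y(u)\|^2du\le1 .$$

*Then $-\omega^-(s)\le\sum_j\ell_{s,j}y_j(0)\le\omega^+(s)$.*

*Proof.* The $y_j$ need not be the moments of any function. I construct elements of $\mathcal W_s$ whose objective values approach $\sum_j\ell_{s,j}y_j(0)$.

*Step 1: Smoothing in $\theta$.* Let $T$ have a smooth density supported in $[-1,1]$. Let $k(\vartheta,\theta)$ be the density of $\vartheta=(1-\epsilon)\theta+\epsilon T$ given $\theta$. Write $(S\phi)(\vartheta)=\int k(\vartheta,\theta)\phi(\theta)\,d\theta$ and $(S^*P)(\theta)=E(P(\vartheta)\mid\theta)$.

The kernel vanishes for $|\vartheta-\theta|>2\epsilon$, and its integral over $\theta$ is at most $1/(1-\epsilon)$. Given $\eta>0$, a small enough $\epsilon$ therefore yields $S\gamma\le(1+\eta)\gamma$ for each of the positive continuous functions $\gamma=g(\cdot,s)$, $M+D$ and $M-D$. In particular,

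$$-(1+\eta)(M+D)\le S\phi\le(1+\eta)(M-D).\tag{C.1}$$

Let $X\sim\mathcal N(\theta,s^2)$, and put $X'=(1-\epsilon)X+\epsilon T+s\sqrt{2\epsilon-\epsilon^2}\,W$ with $W$ an independent standard normal. Then $X'\sim\mathcal N(\vartheta,s^2)$ given $(\theta,\vartheta)$. The polynomial $E(HP(X')\mid X)$ is unbiased for $S^*P(\theta)$, so it equals $HS^*P(X)$. Jensen's inequality and $Sg\le(1+\eta)g$ give $|S^*P|^2\le(1+\eta)|P|^2$.

Define $y^\epsilon[P]=y[S^*P]$. Then $\int\|y^\epsilon\|^2\le1+\eta$ and $\partial^By^\epsilon[P]=\int P\,S\phi\,d\vartheta$. The polynomial $S^*\theta^j$ has degree $j$, and its absolute coefficients sum to at most one. Hence $|y_j^\epsilon|\le CV_j^\rho$, and $y_j^\epsilon(0)\to y_j(0)$ as $\epsilon\to0$.

*Step 2: Removing low frequencies in $u$.* Let $\psi$ be smooth and compactly supported, with integral one and vanishing moments of orders $1,\dots,B-1$. Put $\psi_r=\psi(\cdot/r)/r$. The unit point mass minus $\psi_r$ annihilates polynomials of degree below $B$. It is therefore the $B$th derivative of a bounded, compactly supported function $\Gamma_r$.

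Set $\tilde w=\Gamma_r*S\phi$, with convolution in $u$. This function and its first $B$ derivatives in $u$ are bounded. Its moment sequence is $y^\epsilon-\psi_r*y^\epsilon$, and $\partial_u^B\tilde w=S\phi-\psi_r*S\phi$. As $r\to\infty$, three limits hold.

- By Plancherel's theorem, $\int\|\psi_r*y^\epsilon\|^2\to0$.
- Since $y_j^\epsilon\in L^2$, $(\psi_r*y_j^\epsilon)(0)\to0$. These terms are bounded by $CV_j^\rho$.
- $\|\psi_r*S\phi\|_\infty\to0$. To see this, approximate $k$ uniformly by a polynomial, and note that $\psi_r*\partial^By_j=(\partial^B\psi_r)*y_j=O(r^{-B})$ for each $j$.

*Step 3: Truncation.* Let $0\le\chi\le1$ be smooth and compactly supported, with $\chi(0)=1$. Put $w=\chi(u/R)\tilde w/(1+2\eta)$. Take $r$ large, and then $R$ large. By (C.1), Step 2 and the Leibniz rule, $w\in\mathcal W_s$. By (A.1) and dominated convergence, $\int\ell_sw(\cdot,0)\,d\theta$ can be made arbitrarily close to $\sum_j\ell_{s,j}y_j(0)/(1+2\eta)$. Let $\eta\to0$. ∎

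### Proof of Theorem 4.2

*Step 1: The pilot.* With probability tending to one, $G$ meets the pilot constraints. On this event, the proof of Lemma A.1 with $B+1$ derivatives gives

$$\|\tilde g_j-g_j\|_\infty\le C(\log n)^2(V_j/n)^{\rho_+},\qquad\rho_+=\frac{B+1}{2B+3}\in(\rho,\tfrac12).$$

By (A.1), $\|f_{\tilde G}-f_G\|_\infty\le n^{-\rho_++o(1)}$. Both densities are at least $n^{-o(1)}$ for $|t|\le J$, and $nh=n^{2\rho+o(1)}$. It follows that

$$\max_Q|P_G(Q)/\tilde p_Q-1|\to0,\qquad\max_k\|d_k(G)\|_2\to0,\qquad\beta=n^{-\rho+o(1)},\qquad\tau=O(1).$$

*Step 2: The residuals.* Given such a pilot, each variable $\langle e,S_k\rangle$ of Appendix B has variance at most $1+o(1)$. Since $\log p\sim\log(1/h)$, Bernstein's inequality and a union bound give $\max_k\|z_k\|_2\le(2+o_P(1))\lambda_n$.

Call column $k$ *quiet* if $\|z_k\|_2^2\le\sqrt{\log n}$. Because $E\|z_k\|_2^2=O(J^4)$, all but a fraction $o_P(1)$ of the columns are quiet. At a quiet column, (4.3) and the triangle inequality imply

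$$\|d_k(G')-d_k(G)\|_2\le(1+o_P(1))\lambda_n.\tag{C.2}$$

From now on I work on events of probability tending to one on which these $o_P(1)$ terms are $o(1)$, $G$ satisfies (4.1), and $E_n$ holds. If no candidate meets the constraints then $U_n=0$, so suppose that one does.

*Step 3: Local limits.* Take $G_n\in\widehat{\mathcal G}$, and take points $s_n$ in quiet columns that converge to an interior point $s$. Define

$$y_{n,j}(u)=\Delta_{n,j}(s_n+hu),\qquad\phi_n(\theta,u)=\partial_s^B(g_n-g)(\theta,s_n+hu).$$

By Lemma A.1, along a subsequence each $y_{n,j}$ converges locally uniformly to some $y_j$, and $\phi_n$ converges weak-$*$ to some $\phi$. These limits satisfy the first three conditions of Lemma C.1.

For the fourth, (A.1) shows that $(f_{G_n}-f_G)(t,s_n+hu)/r_n$ converges locally uniformly to

$$F(t,u)=\varphi_s(t)\sum_j\frac{H_j(t,s)}{j!\,s^{2j}}\,y_j(u).$$

Square (C.2), divide by $\lambda_n^2=nh^{2B+1}$, and keep only the cells in a fixed rectangle of the $(t,u)$ plane. The result is a Riemann sum. Passing to the limit and then enlarging the rectangle gives $\iint F^2/f_G(t,s)\,dt\,du\le1$.

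Since $2\rho<1$, the series for $F/\varphi_s$ converges in $L^2(\varphi_s)$. Hence $\int F(t,u)HP(t)\,dt=y(u)[P]$, and Cauchy–Schwarz gives $\int\|y\|^2\le1$. By Lemma C.1, every limit point of $\xi_{G_n}(s_n)$ lies in $[-\omega^-(s),\omega^+(s)]$.

*Step 4: Counting.* Let $\bar\xi_n$ and $\underline\xi_n$ be the supremum and infimum of $\xi_{G'}$ over $\widehat{\mathcal G}$. Both are tame. Step 3 and lower semicontinuity imply $\bar\xi_n-\underline\xi_n\le\omega^++\omega^-+o(1)$, uniformly over quiet columns in any compact subset of the interior of $\mathcal S$. Therefore

$$\limsup_n\int(\bar\xi_n-\underline\xi_n)\,\nu\le\kappa(G).\tag{C.3}$$

By Lemma A.2(b), for each $\eta>0$ and large $n$, an unresolved unit satisfies $x_i+\bar\xi_n(\sigma_i)\ge-\eta$ and $x_i+\underline\xi_n(\sigma_i)<\eta$. By Lemma A.2(a) and (C.3), there are at most $nr_n(\kappa(G)+2\eta\int\nu+o(1))$ such units. ∎

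## Appendix D The Lower Bound

### A Least Favorable Prior

Fix $\varepsilon>0$. The integral of a bounded lower semicontinuous function is the supremum of its lower Darboux sums. By the proof of Lemma A.3 and compactness, I can therefore divide $\mathcal S$ into finitely many closed intervals $I$, each with two shapes $w_I^\pm\in\bigcap_{s\in I}\mathcal W_s$, such that

$$\sum_I\int_I\left(\int\ell_s(\theta)(w_I^+-w_I^-)(\theta,0)\,d\theta\right)\nu(s)\,ds>\kappa(G)-\varepsilon/4.\tag{D.1}$$

Each shape may be assumed to have total integral zero. Indeed, its integral can be cancelled by a multiple of $\psi(u/r)/r$, with $\psi$ a smooth density on $[1,2]$, and the norm and derivatives of this correction vanish as $r\to\infty$. Choose $\eta\in(0,1/2)$ with $\|w_I^\pm\|_s^2\le1-2\eta$ on each $I$.

A *bump* centered at $s_0\in I$ is the perturbation $r_nw_I^\pm(\theta,(s-s_0)/h)$. For large $n$, adding to $g$ any collection of bumps with disjoint supports in $\mathcal S$ gives a member of $\mathcal G$. A bump $o$ multiplies $f_G$ by $1+\zeta_o$, where

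$$E_G\zeta_o=0,\qquad\|\zeta_o\|_\infty=O(r_n),\qquad nE_G\zeta_o^2\le(1-\eta)\lambda_n^2.\tag{D.2}$$

Write $\Lambda_o=\prod_i(1+\zeta_o(Z_i))$, and write $\xi_o$ for the function $\xi_{G'}$ of the perturbed distribution.

Cut the intervals $I$ into $N\asymp1/h$ *blocks* of length $Lh$, ignoring remainders of total length $O(h)$. The *options* in a block are the null perturbation and all bumps supported in the block with centers on a grid of spacing $h/L$. Each block has a bounded number of options. On each block put $\xi^\pm=\max_o(\pm\xi_o)$, and put $\xi^\pm=0$ elsewhere. These functions are tame. The shapes are Lipschitz in $u$, so for a large fixed $L$, (D.1) gives

$$\liminf_n\int(\xi^++\xi^-)\,\nu\ge\kappa(G)-\varepsilon/2.\tag{D.3}$$

The prior chooses one option independently in each block, giving each bump probability $N^{-3/4}$. Let $\bar P$ be the joint law of the chosen distribution $G'$ and the data. With probability tending to one, $G'$ has at most $\sqrt N$ bumps. Call such a $G'$ *sparse*. Sparse sequences are close to $G$.

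**Lemma D.1.** *The laws of the data under $\bar P$ and $P_G$ are at total variation distance $o(1)$. Moreover, on events of probability tending to one, the following holds for every fixed $\gamma>0$. However one option is named in each of at least $\gamma N$ blocks, the posterior probability that no named option was chosen is $o(1)$.*

*Proof.* Notice that $\lambda_n^2\sim\frac12\log N$. For two configurations $(o_k)$ and $(o'_k)$, the product of the likelihood ratios has $P_G$-mean

$$\Big(1+\sum_kE_G\zeta_{o_k}\zeta_{o'_k}\Big)^n\le\prod_k\exp\big(nE_G\zeta_{o_k}\zeta_{o'_k}\big).$$

By (D.2), the second moment of the mixture likelihood ratio is at most

$$\left(1+CN^{-3/2}e^{(1-\eta)\lambda_n^2}\right)^N\le\exp\big(N^{-\eta/2+o(1)}\big)\to1 .$$

This proves the first claim.

Under $P_G$, $\log\Lambda_o$ has mean at least $-\frac14(1-\eta+o(1))\log N$ and variance $O(\log N)$. Also $E_G\Lambda_o=1$. By the Chebyshev and Markov inequalities, with probability tending to one, all but $o(N)$ blocks satisfy

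$$\min_o\Lambda_o\ge N^{-1/4+\eta/8},\qquad N^{-3/4}\sum_o\Lambda_o\le1 .$$

Blocks are disjoint, so the likelihood factors and the posterior is independent across them. In a block satisfying these inequalities, each option has posterior probability at least $\frac12N^{-1+\eta/8}$. Finally, $(1-\frac12N^{-1+\eta/8})^{\gamma N/2}\to0$. ∎

### Proof of Theorem 3.1

Lemma A.3 gives $0<\kappa(G)<\infty$. For $\epsilon_0>0$, call a unit in a block *contestable* if

$$x_i+\xi^+(\sigma_i)\ge\epsilon_0\quad\text{and}\quad x_i-\xi^-(\sigma_i)\le-\epsilon_0 .$$

For small $\epsilon_0$ and large $n$, Lemma A.2(a) and (D.3) show that on $E_n$ there are at least $(\kappa(G)-3\varepsilon/4)nr_n$ contestable units. Each block contains $O(nr_n/N)$ of them. If $U_n\le(\kappa(G)-\varepsilon)nr_n$, then at least $\gamma N$ blocks contain a classified contestable unit, for some fixed $\gamma>0$.

In each such block, pick one of these units. Name the option attaining $\xi^+(\sigma_i)$ if the unit is excluded, and the option attaining $\xi^-(\sigma_i)$ if it is included. By Lemma A.2(b), the procedure errs whenever $G'$ is sparse and contains a named option. Validity and Lemma D.1 give

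$$\alpha+o(1)\ge\bar P(\text{error})\ge P_G\big(U_n\le(\kappa(G)-\varepsilon)nr_n\big)-o(1).\qquad∎$$

## Appendix E Proof of Proposition 5.1

**Part (i).** The empirical distribution function has uniform error $O_P(n^{-1/2})$. With probability tending to one, this is less than half the DKW radius. Let $l=(\log n/n)^{1/(2B+2)}$, and let $\psi$ be smooth and compactly supported, with $\int\psi=0$ and $\psi(0)=1$. For $s_0$ in a fixed interior subinterval of $\mathcal S$, consider

$$g(\theta,s)\pm\epsilon\,l^B\ell_{s_0}(\theta)\,\psi((s-s_0)/l).$$

These densities change the distribution function of $Z_i$ by $O(\epsilon l^{B+1})$. For small $\epsilon$, they all lie in the $F$-localization. By (A.3), they move $\mu_G(t,s_0)$ up and down by amounts of order $\epsilon l^B$ for $t$ near $t_{s_0}$.

Thus every unit with $\sigma_i$ in the subinterval and $|\mu_G(Z_i)-c|$ below a small multiple of $l^B$ is unresolved. The number of such units is binomial with mean of order $nl^B$.

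**Part (ii).** Since $L_s(G')=r_n\xi_{G'}(s)$, the claim about $\widehat{\mathcal G}$ is (C.3). For the lower bound, use the shapes in (D.1) at bandwidth $4^{1/(2B+1)}h$. The bumps then have height $4^\rho r_n$, and $nE_G\zeta_o^2\le4(1-\eta)\lambda_n^2$. Let $G_s^\pm$ be the distributions with a single bump at $s$.

Suppose the bound fails along a subsequence. If $\varepsilon$ in (D.1) is small, there is then a $\gamma>0$ such that

$$L_s(G_s^+)-L_s(G_s^-)\ge2(\mathrm{bias}_s+R_s)+2\gamma r_n$$

on a set of $s$ of measure at least $\gamma$. Choose $N\asymp1/h$ such points whose bumps lie in disjoint strips. At each point, one of the two bumps moves the mean of $\hat L_s$ by at least $R_s+\gamma r_n$. Under that alternative, the event in (ii) has probability $o(1)$ by Chebyshev's inequality.

Given the strip containing each observation, the likelihood ratios $\Lambda_o$ of these $N$ alternatives are independent with mean one. For independent centered variables and $1\le r\le2$, von Bahr and Esseen (1965) show that $E|\sum_kY_k|^r\le2\sum_kE|Y_k|^r$. Hence

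$$E_G\Big|\frac1N\sum_o\Lambda_o-1\Big|^{1+\eta}\le CN^{-\eta}\exp\left\{(2+o(1))\,\eta(1-\eta^2)\lambda_n^2\right\}=N^{-\eta^3+o(1)} .$$

The event in (ii) therefore has $P_G$-probability $o(1)$ along the subsequence, which is a contradiction.

**Part (iii).** Use the prior of Appendix D. Fix a large $K$, a small $\epsilon_0$, and then a small $\gamma$. By Lemmas A.2(b) and D.1, an event of $\bar P$-probability at least $1-\alpha-o(1)$ has the following properties. The distribution $G'$ is sparse, the intervals cover, and $E_n$ holds. Moreover, outside at most $\gamma N$ blocks, all units in blocks with $|x_i|\le K$ satisfy

$$\bar\mu_i\ge c+r_n(x_i+\xi^+(\sigma_i)-\epsilon_0),\qquad\underline\mu_i\le c+r_n(x_i-\xi^-(\sigma_i)+\epsilon_0).$$

On this event, coverage and monotonicity also give $\bar\mu_i\ge c+r_n(K-C)$ when $x_i>K$, and the symmetric bound when $x_i<-K$.

Put $m^\pm=\int\xi^\pm\nu/\int\nu$. By Lemma A.2(a), more than $\lfloor qn\rfloor$ upper endpoints are at least $c+r_n(m^+-3\epsilon_0)$. Likewise, more than $n-\lfloor qn\rfloor$ lower endpoints are at most $c-r_n(m^--3\epsilon_0)$. A unit in a nonexceptional block is therefore unresolved whenever

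$$-m^--\xi^+(\sigma_i)+4\epsilon_0\le x_i\le m^++\xi^-(\sigma_i)-4\epsilon_0 .$$

By Lemma A.2(a) and (D.3), there are at least $nr_n(2\kappa(G)-\varepsilon-O(\epsilon_0+\gamma)-o(1))$ such units. Lemma D.1 transfers this bound on $U_n$ from $\bar P$ to $P_G$. Since $\varepsilon$, $\epsilon_0$ and $\gamma$ can be taken arbitrarily small, the claim follows. ∎
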